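# BALANCING PARTITIONS UNDER TWO PARTITION MATROIDS

Claude

*Autonomous unpublished manuscript*

A set of numbers is to be split into $k$ common bases of two partition matroids so that the largest difference within a basis is as small as possible. With one partition matroid, the Greedy algorithm solves this balancing problem. With two, we show for every fixed $k\ge3$ that no polynomial algorithm has an approximation ratio below $2-1/\lceil k/2\rceil$ unless P = NP, and we give a polynomial algorithm which attains this ratio. In particular, unless P = NP, the best constant ratio for splitting a square matrix into balanced transversals is 2. The same construction yields lower bounds for the variance and for functions of the $k$ maxima.

*Keywords.* Partitioning problems, matroid intersection, balancing objective function, matrix decomposition, approximation threshold.

## 1. Introduction

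Optimal partitions of a set of numbers can often be found by sorting, see Hwang, Sun and Yao [9]. Burkard and Yao [3] studied this phenomenon for partitions $P=(S_1,\dots,S_k)$ of a set $E$ with costs $c(e)$ into bases of matroids. Their objectives include balancing, the variance and the sum of the maxima. They asked what has to be changed when every $S_i$ must lie in the intersection of two matroids, as in the decomposition of traffic matrices (Burkard [2]).

For two arbitrary matroids, deciding feasibility already needs exponentially many oracle calls (Bérczi and Schwarcz [1]). For two partition matroids, feasibility is a bipartite edge colouring problem and is easy. It becomes NP-complete when colours are forbidden or prescribed, see Even, Itai and Shamir [4] and Fiala [5]. Minimizing the sum of the maxima is NP-hard as well (Gopal and Wong [7], Rendl [13]). If the number of matchings is free, this sum can be approximated within 2 (Kesselman and Kogan [11]), but not within less than $7/6$ unless P = NP (de Werra et al. [15]). For a single matroid it has an approximation scheme (Kawase et al. [10]). Martello et al. [12] showed how to find *one* balanced assignment. We know of no earlier approximation results for partitions into balanced assignments.

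In this paper we determine how much of the Greedy solution survives a second partition matroid. Our main subject is the balancing value

$$B(P)=\max_{1\le i\le k}\Bigl(\max_{e\in S_i}c(e)-\min_{e\in S_i}c(e)\Bigr). \tag{1}$$

For every fixed $k\ge3$, and assuming P $\ne$ NP, the best ratio of a polynomial algorithm turns out to be exactly

$$2-\frac1{\lceil k/2\rceil}. \tag{2}$$

Under the same assumptions we find the approximation threshold of every positive, nondecreasing, symmetric and efficiently computable function of the $k$ maxima. For the variance, the ratio $2|E|$ is attainable and $|E|^{1-\varepsilon}$ is not. Burkard and Yao measure balance by the largest deviation from the mean. For this variant we determine the best ratio only up to a factor 2.

Section 2 contains the definitions and shows that improving two sets at a time no longer works. The lower bound (2) is proved in Section 3, and Section 4 gives an algorithm which attains it. The other objective functions are treated in Section 5.

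## 2. Doubly constrained k-partitions

Let $E=\{e_1,\dots,e_n\}$ have positive integer costs $c(e_1)\le\dots\le c(e_n)$. A partition matroid is given by a division of $E$ into classes $v$ and by integers $d_v\ge1$. Its bases contain exactly $d_v$ elements of each class $v$. A partition into $k$ bases requires that $v$ has $kd_v$ elements, and we always assume this.

Two partition matroids define a bipartite multigraph $G$. Its vertices are the classes of the two matroids, and each $e\in E$ is an edge joining the two classes which contain it.

**Definition 2.1** (*feasible partition*). A *$j$-factor* is a subset of $E$ with exactly $jd_v$ edges at every vertex $v$. A partition $P=(S_1,\dots,S_k)$ of $E$ is *feasible* if every $S_i$ is a 1-factor, that is, a common basis. The edges of $S_i$ are said to have *colour* $i$.

In all our lower bounds $d_v=1$ for every $v$. Then $G$ is $k$-regular and the sets $S_i$ are perfect matchings. The algorithms allow arbitrary $d_v$. They use two classical facts (cf. Schrijver [14]).

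**Lemma 2.2.** *The following can be done in polynomial time.*

(a) *Split a given $j$-factor into $j$ disjoint 1-factors.*

(b) *Given $j$ and $A\subseteq A'\subseteq E$, find a $j$-factor $R$ with $A\subseteq R\subseteq A'$, or decide that there is none.*

**Proof.** For (a), divide each vertex $v$ into $d_v$ vertices of degree $j$ and apply König's edge colouring theorem. Part (b) is an integral flow problem with lower and upper capacities. □

**Definition 2.3** (*balancing problem*). The *spread* of a nonempty set $S\subseteq E$ is the difference between its largest and its smallest cost. The *balancing problem* asks for a feasible partition which minimizes the largest spread (1). An algorithm has *ratio* $\rho$ if it always returns a feasible partition whose value is at most $\rho$ times the optimum.

**Example 2.4.** Suppose there is only one partition matroid. Let $P$ be optimal with value $\delta$, and number its sets so that their smallest costs satisfy $a_1\le\dots\le a_k$. If $x\in S_i$ and $y\in S_j$ lie in the same class, with $i<j$ and $c(x)>c(y)$, then

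$$a_i\le a_j\le c(y)<c(x)\le a_i+\delta\le a_j+\delta .$$

Exchanging $x$ and $y$ therefore keeps the costs of every $S_h$ in $[a_h,a_h+\delta]$. Repeated exchanges sort every class. Hence the Greedy partition of [3] is optimal.

Here it matters that balance is measured by the spread, as in [12]. Split the costs $1,1,1,1,2,2,2,2,2,2$ into two sets of five. In the ordered partition the largest deviation from a mean is $4/5$, whereas two sets with costs $1,1,2,2,2$ give $3/5$. Thus Corollary 3.4 of [3] does not hold for deviations from the mean.

**Example 2.5.** In [3, Proposition 4.1] a partition is ordered by rearranging two of its sets at a time. With two matroids such steps guarantee no finite ratio. Let $k$ be an odd prime, let $G=K_{k,k}$ with both sides indexed by $\mathbb Z_k$, and put

$$c(x,y)=1+((x-y)\bmod k),\qquad S_i=\{(x,y): x+y\equiv i\}.$$

The union of any two sets $S_i,S_j$ is a Hamiltonian cycle, so it contains no other perfect matching. Every $S_i$ has spread $k-1$. But the partition according to $x-y$ has value 0.

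## 3. A lower bound for balancing problems

An approximate solution may use sets of almost twice the optimal spread. The cost of an edge then says little about its colour. We therefore need a reduction which works when very little is known about the colours.

It is convenient to use digraphs, with loops and parallel arcs allowed, in which $k$ arcs enter and $k$ arcs leave every vertex. Replacing every arc $uv$ by an edge $u^+v^-$ gives a $k$-regular bipartite multigraph. Its feasible partitions are the colourings of the arcs in which each colour enters and leaves each vertex exactly once. We call these colourings *feasible*. In a feasible colouring, each colour forms vertex-disjoint directed cycles which cover all vertices.

**Lemma 3.1** (Fortune, Hopcroft and Wyllie [6]). *Given a digraph $H$ with four distinct terminals $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.*

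We call $H$ *solvable* if these paths exist. We may assume that $H$ has no loops, that each $s_i$ meets only one arc, which leaves it, that each $t_i$ meets only one arc, which enters it, and that every other vertex meets at most three arcs. To achieve this, attach new terminals to the old ones by single arcs. Then replace each nonterminal vertex by a directed path with one vertex for each incident arc, the entering arcs being attached first.

We construct a digraph $\Gamma$ from $H$.

- Replace every arc $uv$ by a chain $u=x_0,x_1,\dots,x_5=v$ with *forward* arcs $x_{l-1}x_l$ and *backward* arcs $x_lx_{l-1}$ for $1\le l\le5$. The chain consists of five *digons*, that is, cycles of length two.
- Add the arcs $s_1t_1$ and $s_2t_2$. These two arcs and the arc $x_3x_2$ of every chain are called *marked*.
- For $i=1,2$, provide one *outer* arc entering $s_i$ and one leaving $t_i$. Their other ends are specified when $\Gamma$ is used. All other arcs are *inner* arcs.
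- Every vertex now has equal indegree and outdegree, both at most 3. Add loops until both are 3.

**Lemma 3.2.** (a) *Let $H$ be solvable and let $\alpha,\beta_1,\beta_2$ be distinct colours. Then $\Gamma$ can be coloured so that each of the three colours enters and leaves every vertex once, all marked arcs have colour $\alpha$, and the outer arcs at $s_i$ and $t_i$ have colour $\beta_i$ for $i=1,2$.*

(b) *If $\Gamma$ contains arc-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ which use only unmarked inner arcs, then $H$ is solvable.*

**Proof.** (a) Let $W_1,W_2$ be the disjoint paths in $H$. Give colour $\beta_i$ to the forward arcs along $W_i$ and to the outer arcs at $s_i$ and $t_i$. Give colour $\alpha$ to the backward arcs along $W_i$ and to $s_it_i$; these arcs form a cycle.

In the remaining chains, both arcs of a digon receive the same colour. First we colour the digons at the vertices of $H$. A vertex on $W_1$ or $W_2$ has one unused colour and at most one uncoloured digon. Any other vertex has three unused colours and at most three digons. So the uncoloured digons at each vertex can be given distinct unused colours.

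Next give the middle digon of each remaining chain colour $\alpha$. Give its second and fourth digon a colour which differs from those of the two neighbouring digons. Finally, colour the loops at each vertex with the colours still missing there.

(b) A path between terminals cannot turn round inside a chain. It cannot traverse a chain backwards either, since $x_3x_2$ is marked. Thus we obtain two arc-disjoint paths in $H$. A common vertex of these paths would be a nonterminal meeting four arcs, which is impossible. □

Parallel edges can be removed by a standard device. To *insert a block* into an edge $xy$, take a new $K_{k,k}$ and delete one edge $x'y'$, where $x'$ is on the side of $x$. Then replace $xy$ by the two *links* $xy'$ and $x'y$. Since the two sides of the block have equal size, a perfect matching contains both links or neither. Hence every feasible colouring of the new graph induces one of the old graph, in which $xy$ has the colour of the links.

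Given intervals $I_1,\dots,I_k$, we say that a feasible colouring *respects* them if all edges of colour $h$ have their cost in $I_h$, for every $h$.

**Lemma 3.3.** *Let $I_1,\dots,I_k$ be closed intervals with positive integer endpoints, and let $G$ be a $k$-regular bipartite multigraph with costs in their union. In polynomial time one can construct a simple $k$-regular bipartite graph $G'$, with costs in the same union, such that:*

(a) *if $G$ has a colouring which respects the intervals, then so has $G'$;*

(b) *every feasible partition $(S_1',\dots,S_k')$ of $G'$ induces a feasible partition $(S_1,\dots,S_k)$ of $G$ such that each cost occurring in $S_h$ also occurs in $S_h'$.*

**Proof.** Insert a block into every edge $e$, and let $L(e)=\{h:c(e)\in I_h\}$. Fix a feasible colouring of this $K_{k,k}$ in which the deleted edge has a colour from $L(e)$. Give cost $c(e)$ to the links and to all block edges with colours in $L(e)$. A block edge of colour $h\notin L(e)$ gets the left endpoint of $I_h$ as its cost.

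By permuting the colours of $L(e)$ within the block, we can give the links any colour of $L(e)$ while respecting the intervals. This proves (a). Part (b) holds because the links have cost $c(e)$. □

Now we can prove the lower bound.

**Proposition 3.4.** *Fix $k\ge3$ and let $m=\lceil k/2\rceil$. For simple $k$-regular bipartite graphs with costs in $\{1,\dots,k+m\}$, it is NP-hard to distinguish balancing problems with optimal value at most $m$ from those with optimal value at least $2m-1$. Hence no polynomial algorithm has a ratio below $2-1/m$ unless P = NP.*

**Proof.** Let $I_h=[h,h+m]$ for $1\le h\le k$. Given $H$, we build a digraph $D$ from two single vertices and disjoint parts $D_1,\dots,D_{m-1}$. The first single vertex has $k$ loops, with costs $1,\dots,k$. The second has $k$ loops, with costs $m+1,\dots,m+k$.

Let $1\le p\le m-1$, and note that $p+m\le2m-1\le k$. The part $D_p$ has a root $r$ and a copy $\Gamma_i$ of $\Gamma$ for each $i$ with $p<i<p+m$. The outer arcs of $\Gamma_i$ are $rs_1$, $t_1r$ and a *closing arc* $t_2s_2$, which serves as the outer arc at both $t_2$ and $s_2$. The costs are

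$$c(e)=\begin{cases}p&\text{for marked arcs},\\ p+2m&\text{for closing arcs},\\ p+m&\text{for all other inner and outer arcs}.\end{cases} \tag{3}$$

At each vertex of $\Gamma_i$ we add a loop of cost $h$ for every colour $h\notin\{p,i,p+m\}$. At the root we add a loop of cost $h$ for every colour $h\le p$, and a loop of cost $h+m$ for every colour $h\ge p+m$. All indegrees and outdegrees are now $k$.

Suppose that $H$ is solvable. Colour $\Gamma_i$ by Lemma 3.2(a) with $\alpha=p$, $\beta_1=i$ and $\beta_2=p+m$. Give each added loop the colour $h$ for which it was added. At the two single vertices, colour the loops in the order of their costs. The number $p+m$ lies in $I_p$, $I_i$ and $I_{p+m}$. Moreover $p\in I_p$ and $p+2m\in I_{p+m}$. So the colouring respects the intervals, and its value is at most $m$.

Conversely, take a feasible colouring of $D$ with value at most $2m-2$. At the first single vertex, $m$ colours receive a cost at most $m$. At the second, $k-m+1$ colours receive a cost at least $2m$. Some colour $\gamma$ belongs to both groups. Its smallest cost is at most $m$ and at least $2m-(2m-2)=2$. Write this cost as $p+1$, where $1\le p\le m-1$. Then

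$$p<c(e)<p+2m\quad\text{for every arc $e$ of colour }\gamma. \tag{4}$$

Consider $D_p$ for this value of $p$. By (4), no loop at the root, no marked arc and no closing arc has colour $\gamma$. Hence the cycle of colour $\gamma$ through $r$ enters some $\Gamma_i$ at $s_1$, runs to $t_1$ on unmarked inner arcs, and returns to $r$.

The closing arc of this $\Gamma_i$ has a colour $\beta\ne\gamma$. No marked arc of $D_p$ has colour $\beta$, since the costs would differ by $2m$. The cycle of colour $\beta$ through the closing arc cannot leave $\Gamma_i$, because $t_1r$ has colour $\gamma$. It therefore contains a path from $s_2$ to $t_2$ on unmarked inner arcs. The two paths have different colours, so they are arc-disjoint. By Lemma 3.2(b), $H$ is solvable.

Lemma 3.3 transfers both implications to a simple graph. □

A *transversal* of a square matrix is a set of positions with one position in each row and each column. Splitting an $N\times N$ matrix into $N$ transversals is the case $G=K_{N,N}$, $k=N$.

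**Corollary 3.5.** *Unless P = NP, no polynomial algorithm for the balancing problem on full square matrices has a constant ratio below 2.*

**Proof.** Fix $m\ge2$ and $k=2m-1$. Write a graph from Proposition 3.4 as an $N\times N$ matrix and fill all empty positions with $k+3m$. These positions form a regular bipartite graph, so they split into transversals of spread 0. A transversal containing both old and new entries has spread at least $2m$. Thus the gap between $m$ and $2m-1$ is preserved, and $m$ is arbitrary. □

## 4. An algorithm attaining the bound

By Lemma 2.2(b) we can make one cut between the cheaper and the more expensive sets of a partition. Several cuts, computed separately, are compatible if the cost ranges in which they have a choice do not overlap. The next lemma shows that there are always enough compatible cuts. Its proof is an averaging argument in the spirit of the shifting method of Hochbaum and Maass [8].

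**Lemma 4.1.** *Let $k,m$ be positive integers with $k\le2m$, let $\delta\ge0$, and let $a_1\le\dots\le a_k$ be real numbers. Put $a_0=-\infty$ and $a_{k+1}=+\infty$. There are indices $0=j_0<j_1<\dots<j_t=k$ such that any two consecutive ones, $i<j$, satisfy*

$$a_{j+1}>a_i+\delta \tag{5}$$

*and*

$$a_j-a_{i+1}\le(1-1/m)\,\delta. \tag{6}$$

**Proof.** If $\delta=0$, take all $j$ with $a_j<a_{j+1}$. Otherwise we may scale so that $\delta=1$.

Call $j\in\{0,\dots,k\}$ *reachable* if there is an increasing sequence from 0 to $j$ whose consecutive members satisfy (5) and (6). The index 0 is reachable. Suppose that $k$ is not.

The sets $J_j=\{x\in\mathbb R:a_j\le x<a_{j+1}\}$, $0\le j\le k$, are disjoint and cover the real line. Define

$$X=\{x: x\in J_i\text{ and }x+1\in J_j\text{ for some reachable $i$ and unreachable $j$}\}.$$

This is a finite union of intervals. For each $y\in[0,1)$, the sequence $(y+z)_{z\in\mathbb Z}$ lies in $J_0$ for small $z$ and in $J_k$ for large $z$, so it meets $X$. Hence $X$ has total length at least 1.

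Let $x\in X$, with indices $i$ and $j$ as in the definition. Then $i<j$ and $a_{j+1}>x+1\ge a_i+1$, so (5) holds. Since $j$ is unreachable, (6) fails. There are only finitely many pairs of indices, so there is one number $\eta$ with $0<\eta<1/m$ such that $a_j-a_{i+1}\ge1-\eta$ for all pairs arising in this way. It follows that

$$a_{i+1}-\eta\;\le\;a_j-1\;\le\;x\;<\;a_{i+1}\;\le\;a_j-1+\eta .$$

Thus $X$ is covered by the intervals $[a_{i+1}-\eta,a_{i+1})$ with $i$ reachable. It is also covered by the intervals $[a_j-1,a_j-1+\eta)$ with $j$ unreachable. Each cover needs at least $1/\eta>m$ intervals. So there are at least $m+1$ reachable and at least $m+1$ unreachable indices. This gives $k+1\ge2m+2$, a contradiction. □

The algorithm need not know the numbers $a_i$. Write $E_p=\{e_1,\dots,e_p\}$, with $E_0=\emptyset$.

*Step 1.* For all $0\le j\le k$ and $0\le p\le q\le n$, find one $j$-factor $R$ with $E_p\subseteq R\subseteq E_q$, if there is one. Let $\mathscr R$ be the family of the sets found. It contains $\emptyset$ and $E$.

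*Step 2.* Among all strictly increasing chains from $\emptyset$ to $E$ in $\mathscr R$, find one which minimizes the largest spread of a difference $R'\setminus R$ of consecutive members.

*Step 3.* Each of these differences is an $l$-factor for some $l\ge1$. Split it into $l$ disjoint 1-factors, and return all sets so obtained.

Step 1 consists of $O(kn^2)$ flow problems. Step 2 is a bottleneck path problem in an acyclic digraph with $O(kn^2)$ nodes. Step 3 is Lemma 2.2(a). Since $k\le n$, the algorithm is polynomial even if $k$ is part of the input.

**Proposition 4.2.** *For any two partition matroids as in Section 2 and every $k$, the algorithm has ratio $2-1/\lceil k/2\rceil$ for the balancing problem.*

**Proof.** Let $m=\lceil k/2\rceil$, and let $(S_1,\dots,S_k)$ be an optimal partition with value $\delta$. Let $a_i$ be the smallest cost in $S_i$, where $a_1\le\dots\le a_k$. Put $a_0=-\infty$ and $a_{k+1}=+\infty$. For $0\le j\le k$, the $j$-factor $R=S_1\cup\dots\cup S_j$ satisfies

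$$\{e:c(e)<a_{j+1}\}\subseteq R\subseteq\{e:c(e)\le a_j+\delta\}. \tag{7}$$

The two outer sets have the form $E_p$ and $E_q$. Hence $\mathscr R$ contains some $j$-factor $R_j$ which satisfies (7).

Choose indices by Lemma 4.1, and let $i<j$ be consecutive ones. By (5) and (7),

$$R_i\subseteq\{e:c(e)\le a_i+\delta\}\subseteq\{e:c(e)<a_{j+1}\}\subseteq R_j .$$

By (7), all costs in $R_j\setminus R_i$ lie in $[a_{i+1},a_j+\delta]$. By (6), this interval has length at most $(2-1/m)\delta$. So Step 2 finds a chain whose differences have at most this spread, and Step 3 does not increase it. □

Propositions 3.4 and 4.2 together establish (2). For $k\le2$ the algorithm is exact. For full square matrices its ratio is at most 2, which matches Corollary 3.5.

## 5. Further objective functions

Let $u_i$ denote the mean cost of $S_i$. We begin with the balancing function of [3].

**Corollary 5.1.** *Fix $k\ge3$ and let $m=\lceil k/2\rceil$. For the value $\max_i\max_{e\in S_i}|c(e)-u_i|$, the algorithm of Section 4 has ratio $4-2/m$. Unless P = NP, no polynomial algorithm has a constant ratio below $2-1/m$.*

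**Proof.** This value lies between $B(P)/2$ and $B(P)$, which gives the first claim.

For the second, take a graph from the proof of Proposition 3.4, with $r$ vertices on each side. Add $T$ disjoint, feasibly coloured copies of $K_{k,k}$, in which the edges of colour $h$ have cost $h+m/2$. If $H$ is solvable, there is a colouring which respects the intervals $I_h$ and has $|u_h-h-m/2|\le rm/(2T)$ for all $h$. Its value is at most $(1+r/T)m/2$. Otherwise every feasible partition has value at least $(2m-1)/2$. Take $T=\lceil r/\varepsilon\rceil$ for a small fixed $\varepsilon>0$, and double all costs to make them integers. □

All common bases have the same size. Minimizing the sum of the variances is therefore the same as minimizing

$$Q(P)=\sum_{i=1}^k\sum_{e\in S_i}(c(e)-u_i)^2 .$$

Here a much larger lower bound follows by amplifying a precolouring problem of the kind studied in [5].

**Proposition 5.2.** *The algorithm of Section 4 has ratio $2n$ for $Q$. For fixed $k\ge3$ and $0<\varepsilon<1$, no polynomial algorithm has ratio $n^{1-\varepsilon}$ on simple $k$-regular bipartite graphs unless P = NP.*

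**Proof.** Every feasible partition satisfies $B(P)^2/2\le Q(P)\le nB(P)^2/4$. Together with Proposition 4.2 this proves the first claim.

Take one copy of $\Gamma$ with the outer arcs $t_1s_1$ and $t_2s_2$, and add $k-3$ loops at each vertex. Prescribe colour 1 for the marked arcs, colour 2 for $t_1s_1$ and colour 3 for $t_2s_2$. By Lemma 3.2, these colours extend to a feasible colouring if and only if $H$ is solvable. Let the corresponding bipartite multigraph have $M$ edges.

Into each edge with a prescribed colour $h$, insert $L$ blocks in series. Colour the blocks feasibly so that all $L+1$ links have colour $h$, and use these colours as costs. Into every other edge insert one block, and give its edges and links cost 1. The resulting graph is simple and has $n\le2MLk^2$ edges.

If $H$ is solvable, there is a feasible colouring in which all but at most $2Mk^2$ edges have cost equal to their colour. Since the mean minimizes the sum of squared deviations, $Q\le2Mk^4$.

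Conversely, suppose $Q(P)<L/4$. Call $e\in S_i$ *bad* if $|c(e)-u_i|\ge1/2$. Fewer than $L$ edges are bad, so some block in a series contains no bad edge. At a vertex of this block which meets no link, the costs $1,\dots,k$ occur in different sets. Hence we can number the sets so that $|u_i-i|<1/2$ for all $i$.

Now every edge which is not bad has colour equal to its cost. The links of a series have a common colour, and at least one of them is not bad. Thus the induced colouring has the prescribed colours, and $H$ is solvable.

The gap is $L/(8Mk^4)$. It exceeds $n^{1-\varepsilon}$ as soon as $L^{\varepsilon}>16M^2k^6$, and such an $L$ can be chosen polynomial in $M$. □

Finally let $f(S)$ be the largest cost in $S$, and consider the value $F(f(S_1),\dots,f(S_k))$. For positive integers $w_1\ge\dots\ge w_k$ and $1\le j<k$, put

$$w^{(j)}=(\underbrace{w_1,\dots,w_1}_{j},\underbrace{w_{j+1},\dots,w_{j+1}}_{k-j}),\qquad 
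\rho(F)=\sup_w\ \min_{1\le j<k}\frac{F(w^{(j)})}{F(w)}. \tag{8}$$

The next result shows that, whatever $F$ is, the best possible method makes a single cut.

**Proposition 5.3.** *Fix $k\ge3$. Let $F$ be a symmetric, nondecreasing function on positive integer vectors, with positive rational values computable in polynomial time. Then there is a polynomial algorithm with ratio $\rho(F)$. Unless P = NP, none has a constant ratio below $\rho(F)$, even on simple $k$-regular bipartite graphs.*

**Proof.** For each $j$ with $1\le j<k$, find the least $q$ such that $E_q$ contains a $(k-j)$-factor $R$. Split $R$ and $E\setminus R$ into 1-factors. Let $w$ be the sorted vector of maxima of an optimal partition. Its last $k-j$ sets form a $(k-j)$-factor, so the costs in $R$ are at most $w_{j+1}$. The value obtained is therefore at most $F(w^{(j)})$, and the best $j$ gives ratio $\rho(F)$.

Now let $\rho<\rho(F)$, and fix $w$ with $F(w^{(j)})>\rho F(w)$ for all $j$. Given $H$, we take the disjoint union of digraphs $D_j'$, $2\le j\le k-1$. The arcs of $D_j'$ are *heavy*, *medium* or *light*, with costs $w_1$, $w_j$ and $w_k$, respectively. The digraph has a root with $j$ medium loops, and the following parts for each $i\in\{j+1,\dots,k\}$.

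- There are copies $\Gamma_{2,i},\dots,\Gamma_{j,i}$ of $\Gamma$. Their marked arcs are heavy and their other inner arcs are light.
- Light outer arcs lead from the root to $s_1$ of the first copy, from $t_1$ of each copy to $s_1$ of the next, and from $t_1$ of the last copy to the root.
- There is a vertex $z_i$ with one heavy loop. Each of the $j-1$ copies has medium outer arcs $z_is_2$ and $t_2z_i$.

The root already has indegree and outdegree $k$. At all other vertices we add light loops until the same holds.

If $H$ is solvable, colour $\Gamma_{b,i}$ by Lemma 3.2(a) with $\alpha=1$, $\beta_1=i$ and $\beta_2=b$. Give the heavy loops colour 1, and give all remaining loops the colours missing at their vertices. Heavy arcs then have colour 1, and medium arcs have colours at most $j$. So the colouring respects the intervals $[w_k,w_h]$, $1\le h\le k$, and its value is at most $F(w)$.

Now let $H$ be unsolvable. Take any feasible colouring, and let $l\ge1$ be the number of colours which occur on heavy arcs. If $l\ge k-1$, the value is at least $F(w^{(k-1)})$. Otherwise put $j=l+1$. We claim that every colour occurs on a heavy or medium arc of $D_j'$. The value is then at least $F(w^{(l)})$.

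Suppose that a colour $\gamma$ occurs in $D_j'$ only on light arcs. Its cycle through the root must traverse all copies $\Gamma_{2,i},\dots,\Gamma_{j,i}$ for some $i$, each from $s_1$ to $t_1$ on unmarked inner arcs. The heavy loop and the $j-1$ medium arcs leaving $z_i$ have $j>l$ different colours. One of these colours, say $\beta$, occurs on no heavy arc. It belongs to a medium arc entering some $\Gamma_{b,i}$, so $\beta\ne\gamma$.

The cycle of colour $\beta$ through this arc must leave $\Gamma_{b,i}$ at $t_2$, since the outer arc at $t_1$ has colour $\gamma$. By Lemma 3.2(b), $H$ is solvable. This contradiction proves the claim. Lemma 3.3 again makes the graph simple. □

**Example 5.4.** Let $F$ be the sum of its arguments. Scale $w$ so that $w_1=1$, and let $t=\min_jF(w^{(j)})$. Then $1\le t\le k$ and

$$w_{j+1}\ge\max\{0,(t-j)/(k-j)\},\qquad 1\le j<k.$$

Conversely, for any $t\in[1,k]$, equality defines a nonincreasing vector with minimum $t$. This vector is a limit of scaled positive integer vectors. The resulting quotient is linear-fractional in $t$ between consecutive integers. Therefore

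$$\rho(F)=\max_{t\in\{1,\dots,k\}}\ t\Big/\Bigl(1+\sum_{j=1}^{t-1}\frac{t-j}{k-j}\Bigr).$$

For $k=3,4,5$ the exact thresholds are $4/3$, $3/2$ and $18/11$.

## 6. Conclusion

We have studied partitions into $k$ common bases of two partition matroids. Unless P = NP, the exact Greedy solution of the balancing problem is lost as soon as $k\ge3$, and the loss is precisely the factor $2-1/\lceil k/2\rceil$. This factor is attained by a chain of separately computed flows. The construction behind the lower bound also applies to the variance and to functions of the maxima.

Several problems remain open. For the largest deviation from the mean, Corollary 5.1 leaves a gap of a factor 2. We do not know the threshold for the sum of the spreads, where the relevant intervals have different lengths and may be nested. Finally, the algorithm of Section 4 depends on Lemma 2.2 and on the fact that the difference of two nested factors is again a factor. It would be interesting to know for which other pairs of matroids a constant ratio is possible.
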